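\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{\mathbb{P}_f}
\newcommand{\LP}{L_{\mathbb{P}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\trips}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zlp}{z^{\mathrm{LP}}}
\DeclareMathOperator{\lip}{lip}

\title{Sharp Bounds on the Number of Health States for the Rolling Stock
Rotation Problem with Predictive Maintenance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rolling stock rotation problem with predictive maintenance (RSRP-PdM) can
be bounded from below by rounding the health states of the vehicles to a
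finite set. The known error estimate asks for a number of states that is
exponential in the number $q$ of operations per rotation. In this article, we
determine how many states are really needed. If wear is irreversible and its
second derivative is bounded by $M$, the worst-case answer for one health
parameter is $e^{\sqrt{2Mq}}$, up to polynomial factors. If only
$p\le\sqrt q$ different wear functions of class $C^s$ occur, it is
$\exp(\Theta(p^{1-2/s}q^{1/s}))$ for $p\ge9$, and for a fixed list of analytic
wear functions it is polynomial. Uniform grids attain these bounds. The lower
bounds use two vehicles and hold for every way of choosing states, transitions,
and arc costs. Finally, we show that polynomially many states suffice for the
linear relaxation of every aligned instance, in any dimension, and for
monotone instances of fixed dimension after a small random perturbation.
\end{abstract}

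\section{Introduction}

Under predictive maintenance, the cost of a trip depends on the condition of
the vehicle that operates it, and hence on everything this vehicle has done
since it left the workshop. Such costs can be handled by flow models if each
event of the timetable is copied once for each of finitely many health states.
When the states are rounded optimistically, the resulting integer linear
program (ILP) gives a lower bound, which certifies the quality of a rotation
plan.

The price of this certificate is the number of states. A weekly rotation may
contain a hundred trips, each trip causes a rounding error, and non-linear
degradation can magnify the errors of earlier trips. We therefore ask how fast
the number of states has to grow with the length of the rotations, and whether
a clever choice of the states can slow this growth down.

\subsection{Related Work}

The state-expanded event-graph (SEEG) for RSRP-PdM is due to Prause,
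Bornd\"orfer, Grimm, and Tesch~\cite{PBGT}. Our starting point is the work of
Prause and Bornd\"orfer~\cite{PB}. They allow several health parameters and
obtain lower bounds when the degradation functions are \emph{aligned} with the
failure probability. They also prove that the rounding error grows by a factor
of at most $(L^{q+1}-1)/(L-1)$ during $q$ operations, where $L$ is a Lipschitz
constant of the degradation functions \cite[Theorem~8]{PB}. We know of no
better estimate for the dependence on $q$, and of no lower bound for it.

Refining a discretization only where necessary is the idea of dynamic
discretization discovery~\cite{BHMS}, which has been applied to vehicle
scheduling in~\cite{LS}. Helber, Bachtler, and W\"ullner~\cite{HBW} compute
smallest time discretizations that remove a given set of conflicts. Relaxed
decision diagrams~\cite{BCHH} offer still more freedom in merging states. Our
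lower bounds cover all such constructions, as long as a path of the graph
describes a single vehicle.

Error propagation is a question about derivatives of long compositions. For the
iterates of one $C^2$ diffeomorphism of an interval, Polterovich and
Sodin~\cite{PS} showed that the derivative grows either exponentially or at most
quadratically. Borichev~\cite{Bor} found intermediate growth for one map of
class $C^{1,\alpha}$, $\alpha<1$. A vehicle, however, is subject to different
maps in arbitrary order. We use two tools that also appear in~\cite{Bor}:
Glaeser's inequality for non-negative functions~\cite{Gla}, and the comparison
of the derivative along an orbit with a ratio of displacements. That higher
derivatives improve Glaeser's inequality on average is known from the study of
roots of smooth functions, see~\cite{GG}.

Several other ideas are borrowed. Lemma~\ref{lem:fool} is a weighted version of
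the fooling set argument from communication complexity~\cite{KN}.
Section~\ref{sec:lp} combines the trimming of labels, as in approximation
schemes for dynamic programs~\cite{Has,Woe}, with approximate
separation~\cite{KK}. Section~\ref{sec:shift} turns a comparison with a slightly
easier instance into a guarantee for most instances, as Young~\cite{You} did for
caching.

\subsection{Contribution}

We determine the worst-case number of states per event that is needed to bound
the optimum of RSRP-PdM from below with a given accuracy.
Table~\ref{tab:results} summarizes the results for one health parameter. Only
the upper bound in its first row was known.

\begin{table}[ht]
\centering
\caption{States per event for monotone instances with one parameter. The
tolerance is a fixed fraction $\varepsilon\le1/4$ of the cost of a breakdown.
The size of the timetable and the Lipschitz constant of the failure probability
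are polynomial in $q$, and $L>1$, $M>0$, $s\ge3$ are fixed.}
\label{tab:results}
\medskip
\small
\begin{tabular}{lll}
\toprule
Degradation & States & Reference\\
\midrule
$L$-Lipschitz & $\exp(\Theta(q))$ & \cite{PB}, Remark~\ref{rem:exp}\\
$M$-smooth wear & $\exp(\sqrt{2Mq}\pm O(\log q))$
  & Theorems~\ref{thm:up}, \ref{thm:low}\\
\quad $p$ functions in $C^s$, $9\le p\le\sqrt q$
  & $\exp(\Theta(p^{1-2/s}q^{1/s}))$
  & Theorems~\ref{thm:typesup}, \ref{thm:typeslow}\\
\quad fixed list of analytic functions & $q^{O(1)}$
  & Theorem~\ref{thm:typesup}\\
\bottomrule
\end{tabular}
\end{table}

Thus, exponential growth is unavoidable under the assumptions of~\cite{PB}. It
disappears if wear is smooth and only maintenance can improve a vehicle. The
reason is that an operation must then consume some of the vehicle's life in
order to magnify an error. For any fixed number of parameters, the answer is
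$\exp(\Theta(\sqrt q))$. All upper bounds in the table are attained by uniform
grids, so adaptive refinement cannot improve these worst-case rates.

The linear programming (LP) bound behaves differently. For every aligned
instance with $K$ vehicles, $O(Kq^2/\varepsilon)$ states per event approximate
it within $\varepsilon$, whatever the dimension and the Lipschitz constants are,
and such states can be found in polynomially many steps. We also show that the
hard instances for the ILP bound are unstable under perturbation.

\subsection{Outline}

Sections~\ref{sec:problem} and~\ref{sec:graphs} describe the problem and its
relaxations. We prove the upper bounds in Section~\ref{sec:upper} and the
matching lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:poly} treats
the LP bound and perturbed instances, and Section~\ref{sec:conclusion}
concludes.

\section{Problem Formulation}
\label{sec:problem}

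We state the model of~\cite{PB} in terms of its event-graph $E=(N,A)$, an
acyclic digraph whose arcs represent trips, deadhead trips, waiting, and
maintenance. Each location has a start node without incoming arcs and an end
node without outgoing arcs. The arcs leaving the start nodes are the
\emph{start arcs}, one for each of the $K$ vehicles. A trip
$t\in\trips\subseteq A$ requires $n_t$ vehicles, and we put $T=\sum_t n_t$.
Every path in $E$ has at most $q$ arcs.

The health of a vehicle is a random variable whose distribution has a parameter
$\theta\in[0,1]^n$. We call $\theta$ the \emph{state}. Each arc $a$ has a cost
$c_a\ge0$ and a Lipschitz continuous degradation function
$\Delta_a\colon[0,1]^n\to[0,1]^n$. For start arcs and for arcs that perform
maintenance, $\Delta_a$ is constant. All other arcs are \emph{operating arcs}.
The failure probability $\Pf\colon[0,1]^n\to[0,1]$ has Lipschitz constant $\LP$.
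Distances are Euclidean, and the unit of cost is the cost of one breakdown.

A \emph{rotation} is a path $P=(a_1,\dots,a_k)$ from a start node to an end
node. Its states are $\theta_j=\Delta_{a_j}(\theta_{j-1})$, where the choice of
$\theta_0$ is irrelevant, and its cost is
\begin{equation}\label{eq:cost}
 c(P)=\sum_{j=1}^k c_{a_j}+\sum_{j:\,a_j\in\trips}\Pf(\theta_j).
\end{equation}
A \emph{solution} is a set of rotations that uses each trip $t$ exactly $n_t$
times and each start arc at most once, and in which equally many rotations
begin and end at each location. We assume that a solution exists and denote the
minimum total cost by $z$. Allowing non-negative fractional weights on the
rotations gives the value $\zlp$.

\begin{definition}
An instance is \emph{monotone} if $\Pf$ and all $\Delta_a$ are non-decreasing
w.r.t.\ the componentwise order. Following~\cite{PB}, it is \emph{aligned} if
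$\Pf(\theta)\le\Pf(\varphi)$ implies
$\Pf(\Delta_a(\theta))\le\Pf(\Delta_a(\varphi))$ for all $a\in A$.
\end{definition}

\begin{definition}\label{def:wear}
An instance has \emph{$M$-smooth wear} if each operating arc satisfies
\[
 \Delta_a(\theta)=\min\{\theta+w_a(\theta),\one\}
\]
componentwise, where the \emph{wear function} $w_a\colon\R^n\to\R^n_{\ge0}$ has
components with $M$-Lipschitz gradients.
\end{definition}

Non-negativity means that wear is irreversible. This is the behavior suggested
in \cite[Section~5.1]{PB} for a normally distributed remaining life, whose mean
decreases and whose variance increases during operation. Note that we require
non-negativity beyond the boundary of the cube as well. This excludes a simple
zero on the boundary, as in $w(\theta)=\theta$.

\section{State-Expanded Event-Graphs and Their Width}
\label{sec:graphs}

An SEEG is given by a finite set $\D_e$ of states for each node $e$, together
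with a function that rounds states to $\D_e$. It contains one copy of $e$ for
each element of $\D_e$, except that the start nodes are not copied. A rotation
passes through the rounded states
$\tilde\theta_j=\lfloor\Delta_{a_j}(\tilde\theta_{j-1})\rfloor$, and its cost
$\tilde c(P)$ is obtained by using these states in~\eqref{eq:cost}. For the
lower bounds, we admit a much larger class of graphs.

\begin{definition}
Let $G$ be a finite digraph with arbitrary real arc costs, together with an
incidence-preserving map of its nodes and arcs to those of $E$. A \emph{lift} of
a rotation $P$ is a path in $G$ that is mapped onto $P$, and $\tilde c(P)$ is the
minimum cost of a lift. We call $G$ a \emph{relaxation} if
$\tilde c(P)\le c(P)$ for all rotations $P$. Its \emph{width} is the largest
number of nodes mapped to the same node of $E$. The optimal values w.r.t.\
$\tilde c$ are denoted by $z(G)$ and $\zlp(G)$.
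\end{definition}

For an SEEG, flow decomposition shows that $z(G)$ and $\zlp(G)$ are the values
of the ILP called (AP) in~\cite{PB} and of its LP relaxation.

Let $1/h$ be an integer. We write $z_h$ for the ILP value of an SEEG whose
rounding moves each state by at most $\sqrt n\,h$. This includes the rounding
of~\cite{PB}. For monotone instances, we always round down componentwise to the
grid $\{0,h,\dots,1\}^n$. By induction along the rotations, the SEEG is then a
relaxation, of width $(1+1/h)^n$.

Let the \emph{amplification} $\Lambda\ge1$ be the largest Lipschitz constant of
the composition of the degradation functions along a possibly empty path
in~$E$.

\begin{lemma}\label{lem:error}
It holds that $|z-z_h|\le T\LP\,q\sqrt n\,\Lambda h$.
\end{lemma}
\begin{proof}
Fix a rotation and let $F_{i,j}=\Delta_{a_j}\circ\dots\circ\Delta_{a_{i+1}}$,
where $F_{j,j}$ is the identity. We have the telescoping sum
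\[
 \tilde\theta_j-\theta_j=\sum_{i=1}^j
 \Big(F_{i,j}(\tilde\theta_i)-F_{i,j}\big(\Delta_{a_i}(\tilde\theta_{i-1})\big)\Big).
\]
Each term has norm at most $\Lambda\sqrt n\,h$, and the cost of a solution
contains $T$ evaluations of $\Pf$.
\end{proof}

Hence, the upper bounds in Table~\ref{tab:results} follow from estimates
of~$\Lambda$.

\section{Bounding the Error Propagation}
\label{sec:upper}

A composition that contains a constant map is constant, so it suffices to
consider operating arcs. For a Lipschitz map $F$ on the cube, let
\[
 \lip F(\theta)=\limsup_{\varphi\to\theta}
 \frac{\|F(\varphi)-F(\theta)\|}{\|\varphi-\theta\|}.
\]
This quantity is submultiplicative along orbits. Since the cube is convex, its
supremum is the Lipschitz constant of $F$.

\subsection{Smooth Wear}

If $f\colon\R^n\to\R_{\ge0}$ has an $M$-Lipschitz gradient, then
$0\le f(\theta-\nabla f(\theta)/M)\le f(\theta)-\|\nabla f(\theta)\|^2/(2M)$.
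This is Glaeser's inequality
\begin{equation}\label{eq:glaeser}
 \|\nabla f\|^2\le 2Mf.
\end{equation}

\begin{theorem}\label{thm:up}
For $M$-smooth wear, it holds that $\Lambda\le e^{\sqrt{2Mnq}}$.
\end{theorem}
\begin{proof}
Consider an operating arc with degradation function $\Delta$ and wear function
$w=(w_1,\dots,w_n)$. For a state $\theta$, put
$I=\{i\mid\theta_i+w_i(\theta)\le1\}$. The components of $\Delta$ outside $I$
are constant near $\theta$, and truncation does not increase distances.
By~\eqref{eq:glaeser},
\[
 \lip\Delta(\theta)\le1+\Big(\sum_{i\in I}\|\nabla w_i(\theta)\|^2\Big)^{1/2}
 \le1+\sqrt{2M\|\Delta(\theta)-\theta\|_1}.
\]
Along an orbit $\theta_0,\dots,\theta_k$ with $k\le q$, no component decreases.
Hence, $\sum_j\|\theta_j-\theta_{j-1}\|_1\le n$, and the Cauchy--Schwarz
inequality gives
\[
 \sum_{j=1}^k\ln\Big(1+\sqrt{2M\|\theta_j-\theta_{j-1}\|_1}\Big)
 \le\sqrt{2Mnq}.\qedhere
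\]
\end{proof}

\subsection{Few Wear Functions}

Timetables are repetitive, so many trips can be expected to share a wear
function. Higher derivatives then become useful, because they limit how often a
single function can rise steeply from a small value. For $n=1$, a \emph{rise}
of $w$ is a connected component of $\{x\in\R\mid w'(x)>0\}$ that meets $[0,1]$.

\begin{theorem}\label{thm:typesup}
Consider a monotone instance with $n=1$ and $M$-smooth wear in which at most $p$
different wear functions occur. Let $\kappa=\max\{1,2M\}$.
\begin{enumerate}
\item[(a)] If these functions are of class $C^s$ for an integer $s\ge3$ and
satisfy $|w^{(s)}|\le M$, then
$\ln\Lambda\le(2\kappa+8s^2)\,p^{1-2/s}q^{1/s}$.
\item[(b)] If they have $H$ rises in total, then $\Lambda\le e^{2\kappa}(2q^4)^H$.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider an orbit $x_0\le x_1\le\dots$ with at most $q$ steps. Let $u_j$ and
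$v_j$ be the value and the derivative at $x_j$ of the wear function applied in
step $j$. If $x_j+u_j>1$ for some $j$, the composition is constant near $x_0$.
We may thus assume $x_{j+1}=x_j+u_j$ for all $j$, so that $\sum_ju_j\le1$. As
the degradation functions are non-decreasing, it suffices to bound
$\prod_j(1+\max\{v_j,0\})$.

Fix $\Gamma\ge\kappa$ and call step $j$ \emph{steep} if
$v_j>\Gamma\max\{u_j,1/q\}$. The steps that are not steep contribute a factor of
at most $\exp(\Gamma\sum_j(u_j+1/q))\le e^{2\Gamma}$.

Next, fix a wear function $w$ and one of its rises $J$. We have $w>0$ on $J$ and
define
\[
 \alpha_J=\sup_{J\cap[0,1]}\frac{(w')^2}{w}\le2M,\qquad
 \beta_J=\frac{\alpha_Jq}{\Gamma^2}.
\]
Let $j$ be a steep step that applies $w$ at a point $x_j\in J$. Combining
$v_j^2\le\alpha_Ju_j$ with $v_j>\Gamma/q$ and $v_j>\Gamma u_j$ yields
\begin{equation}\label{eq:range}
 1/\beta_J<qu_j<\beta_J\qquad\text{and}\qquad v_j<\alpha_J/\Gamma\le1.
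\end{equation}
In particular, $\beta_J>1$. On $[x_j,x_{j+1}]$, we have
$w'\ge v_j-Mu_j\ge v_j/2$. Therefore, $x_{j+1}\in J$ and
\[
 w(x_{j+1})\ge u_j(1+v_j/2)\ge u_j\sqrt{1+v_j}.
\]
If $j'$ is the next steep step that applies $w$ in $J$, then
$x_{j'}\ge x_{j+1}$, and so $1+v_j\le(u_{j'}/u_j)^2$. These ratios telescope.
By~\eqref{eq:range}, the steep steps belonging to $w$ and $J$ contribute at most
$2\beta_J^4$, where the factor $2$ accounts for the last one. We obtain
\begin{equation}\label{eq:sum}
 \ln\Lambda\le2\Gamma+\sum_w\ \sum_{J:\,\beta_J>1}(\ln2+4\ln\beta_J).
\end{equation}
For $\Gamma=\kappa$, we have $\beta_J\le q$, which proves (b).

For (a), we claim that each $w$ satisfies
\begin{equation}\label{eq:count}
 |\{J\mid\alpha_J>\alpha\}|\le2s\,(2M/\alpha)^{1/(s-2)}
 \qquad\forall\alpha>0.
\end{equation}
We may assume $\alpha<2M$. At most two rises are not contained in $[0,1]$. On
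any other rise $J=(y,y')$, the function $w'$ vanishes at both ends, so $w''$ has
a zero in $J$. Moreover,
\[
 w'(x)^2=2\int_y^xw''w'\le2w(x)\sup_Jw''\qquad\forall x\in J,
\]
so $\alpha_J>\alpha$ implies $\sup_Jw''>\alpha/2$. Split the rises in $[0,1]$
with $\alpha_J>\alpha$, or any finite set of them, into consecutive groups of
$s-2$, leaving at most $s-3$ over. Let the convex hull of a group have length
$\ell$. It contains $s-2$ distinct zeros of $w''$, so the error formula for
polynomial interpolation gives $|w''|\le M\ell^{s-2}$ on it. Hence,
$\ell\ge(\alpha/2M)^{1/(s-2)}$. The hulls are disjoint, so the left-hand side
of~\eqref{eq:count} is at most $s-1+(s-2)(2M/\alpha)^{1/(s-2)}$. This proves the
claim.

Now choose $\Gamma=\kappa p^{1-2/s}q^{1/s}$. Then
$2Mq/\Gamma^2\le(q/p^2)^{(s-2)/s}$. With $\nu=2s(q/p^2)^{1/s}$, it follows
from~\eqref{eq:count} that at most $\nu\beta^{-1/(s-2)}$ rises of $w$ have
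$\beta_J>\beta$. The inner sum in~\eqref{eq:sum} is therefore at most
\[
 \nu\ln2+4\int_1^\infty\nu\beta^{-1/(s-2)}\,\frac{d\beta}{\beta}\le4s\nu.
\]
Summing over the wear functions gives (a).
\end{proof}

An analytic function on $\R$ has finitely many rises. Thus, (b) gives the last
row of Table~\ref{tab:results}.

\section{Bounding the Width from Below}
\label{sec:lower}

Large amplification alone does not force a large width, since the states could
be placed exactly where precision is required. We now construct instances in
which precision is required at many different states of the same event.

\subsection{Ladders}

A \emph{ladder} is an instance with one location, two vehicles, no workshop,
$n=1$, and $c_a=0$ for all arcs. Its timetable consists of at most $q-4$
consecutive \emph{stages}, which leaves room for the start and end arcs and for
waiting before and after the timetable. A stage consists of two simultaneous
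round trips, each requiring one vehicle. In a \emph{choice stage of size
$\delta$}, the two trips have the constant wear functions $0$ and $\delta$. In
all other stages, both trips have the same degradation function. Waiting causes
no wear. The remaining life in state $x$ is distributed as
$\mathcal N(1-x,q^{-2})$, that is,
\[
 \Pf(x)=\Phi\big(q(x-1)\big),
\]
where $\Phi$ is the standard normal distribution function. Thus, $T\le2q$ and
$\LP\le q$. All degradation functions below are non-decreasing. Since $\Pf$ is
strictly increasing, our ladders are both monotone and aligned.

A rotation $P$ is \emph{full} if it contains a trip of each stage. Its
\emph{complement} $\bar P$ uses the other vehicle and the other trips. The
solutions are exactly the pairs $\{P,\bar P\}$. We call a full rotation
\emph{cheap} if all its states are at most $1-q^{-1/2}$, and \emph{expensive} if
its final state is $1$. For $q\ge12$, a cheap rotation costs at most
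$qe^{-q/2}\le1/16$. An expensive rotation costs at least $1/2$, and no rotation
costs more than~$q$.

\begin{lemma}\label{lem:fool}
Consider a ladder with $q\ge12$ in which each solution consists of a cheap and
an expensive rotation. Let $U_1,\dots,U_R$ be paths from the start node to a
node $e$, and $V_1,\dots,V_R$ paths from $e$ to the end node, such that $U_iV_j$
is cheap for $i\le j$ and expensive for $i>j$. Then $z\ge1/2$, and every
relaxation $G$ with $z(G)\ge1/4$ has width at least $R/(8q)$.
\end{lemma}
\begin{proof}
The bound on $z$ is immediate. Let $G$ have width $W$, and choose a lift of cost
at most $1/16$ for each $U_iV_i$. Some $k\ge R/W$ of these lifts pass through the
same copy of $e$. We renumber them $1,\dots,k$, preserving their order.
Exchanging their final parts cyclically gives lifts of
\[
 U_2V_1,\ U_3V_2,\ \dots,\ U_kV_{k-1},\ U_1V_k
\]
with the same total cost, which is at most $k/16$. The first $k-1$ of these
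rotations are expensive, so their complements are cheap. The complement of the
last one costs at most $q$. Adding up the values of the $k$ corresponding
solutions in $G$ gives $k\,z(G)\le k/8+q$. Hence, $z(G)\le1/8+qW/R$.
\end{proof}

Note that the lemma applies both to additive accuracy, $z(G)\ge z-1/4$, and to
relative accuracy, $z(G)\ge z/2$.

\subsection{Smooth Wear}

\begin{theorem}\label{thm:low}
For every $M>0$ there is $c>0$ such that, for all sufficiently large $q$, there
is a ladder with $M$-smooth wear and $z\ge1/2$ for which every relaxation $G$
with $z(G)\ge1/4$ has width at least $c\,e^{\sqrt{2Mq}}/q$. For $M\le1$, all wear
functions can be chosen as polynomials of degree at most two.
\end{theorem}
\begin{proof}
All implicit constants depend only on $M$. Put $\tau=1/\lfloor\sqrt q\rfloor$ and
$r=q-4-\lceil3\sqrt{2Mq}\rceil$. Let $d$ be the largest multiple of $1/q$ for
which $\omega=Md^2/2$ satisfies $r\omega\le1-2\tau$. Then
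$d=\sqrt{2/(Mq)}+O(1/q)$ and $rMd\le\sqrt{2Mr}$. It follows that
$1-r\omega\le C\tau$ for a constant $C\ge1$, and that
\[
 \sqrt{2Mq}-O(1)\le r\ln(1+Md)\le\sqrt{2Mq}.
\]
Let $m$ be the largest integer with $2^m\le(1+Md)^r/C$, and put
$\delta=\tau2^{-m}$. Then $2^m=\Omega(e^{\sqrt{2Mq}})$ and $2m+r\le q-4$. The
ladder has $2m$ choice stages, followed by $r$ further stages.

We first describe the last $r$ stages. Let $x_j=\tau-\delta+j\omega$. For
$j=0,\dots,r-1$, we use the wear function
\[
 w_j(x)=\tfrac M2\max\{x-x_j+d,0\}^2.
\]
The map $x\mapsto x+w_j(x)$ is increasing and convex on $[0,\infty)$, sends $x_j$
to $x_{j+1}$, and has derivative $1+Md$ at $x_j$. For $M\le1$, all of this is also
true for $w_j(x)=\frac M2(x-x_j+d)^2$. By monotonicity, a state of at most
$x_0=\tau-\delta$ never exceeds $x_r\le1-\tau$. By convexity, a state of at least
$\tau$ would end, without truncation, at or above
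\[
 x_r+\delta(1+Md)^r\ge r\omega+C\tau\ge1.
\]
With truncation, it ends at $1$. Hence, a full rotation is cheap if it enters
these stages in a state of at most $(2^m-1)\delta$, and expensive if it enters
them in a state of at least $2^m\delta$.

The vehicles start in the states $0$ and $\delta$. The choice stages form two
halves, each with the sizes $\delta,2\delta,\dots,2^{m-1}\delta$. Afterwards, the
states in any solution are $\ell\delta$ and $\ell'\delta$ for integers with
$\ell+\ell'=2^{m+1}-1$. Thus, one rotation is cheap and the other is expensive.

For $0\le i<2^m$, let $U_i$ start in state $0$ and collect wear $i\delta$ in the
first half. Let $V_i$ collect wear $(2^m-1-i)\delta$ in the second half and then
run through the remaining stages. The rotation $U_iV_j$ has $\ell=2^m-1+i-j$, so
Lemma~\ref{lem:fool} applies with $R=2^m$.
\end{proof}

Unused coordinates extend the lower bound to every $n$. Together with
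Theorem~\ref{thm:up}, this gives $\exp(\Theta(\sqrt q))$ for each fixed $n$. The
construction also limits algorithms that use no graph at all.

\begin{corollary}
Unless the exponential time hypothesis fails, no algorithm distinguishes
$z\le1/8$ from $z\ge1/2$ in time $2^{o(\sqrt q)}$ times a polynomial in the input
size, even for ladders whose wear functions are non-negative rational
polynomials of degree at most two.
\end{corollary}
\begin{proof}
The textbook reductions via \textsc{Subset Sum} turn a 3-SAT formula with $k$
variables and clauses in total into a \textsc{Partition} instance with $O(k)$
positive integers $b_i$ of sum $2B\le2^{O(k)}$. Under the hypothesis, such
formulas cannot be decided in time $2^{o(k)}$~\cite{IPZ}. In the previous
construction, take $M=1$ and $q=O(k^2)$ so large that $2^m>B$ and that there are
at most $2m$ integers. Let both vehicles start in state $(2^m-1-B)\delta$, and
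use choice stages of sizes $b_i\delta$. If a partition exists, both rotations can
be made cheap. Otherwise, every solution contains an expensive rotation.
\end{proof}

\begin{remark}\label{rem:exp}
Both parts of Definition~\ref{def:wear} are needed for a subexponential bound.
Fix $L>1$. Use the initial states and choice stages of Theorem~\ref{thm:low} with
$\delta=2^{-m-1}$, put $x_0=1/2-\delta$, and append $r=q-4-2m$ stages with wear
$(L-1)\max\{x-x_0,0\}$. Lemma~\ref{lem:fool} applies whenever $L^r\ge2^{m+1}$,
which allows $m=\Omega(q)$. Thus, irreversible $L$-Lipschitz degradation can
require width $2^{\Omega(q)}$. The same argument works for the smooth but
reversible degradation $x\mapsto x_0+L(x-x_0)$, truncated to $[0,1]$.
\end{remark}

\subsection{Few Wear Functions}

The previous ladder uses a new wear function in nearly every stage. To avoid
this, we amplify with translates of one periodic function, and we let the
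amplification itself generate the different sizes of the choices.

\begin{theorem}\label{thm:typeslow}
For every $M>0$ and every integer $s\ge3$ there is $c>0$ with the following
property. For all sufficiently large $q$ and all integers $9\le p\le\sqrt q$,
there is a ladder with $z\ge1/2$ and at most $p$ wear functions, all
non-negative and of class $C^\infty$ with $|w''|,|w^{(s)}|\le M$, for which every
relaxation $G$ with $z(G)\ge1/4$ has width at least
$\exp(c\,p^{1-2/s}q^{1/s})$.
\end{theorem}
\begin{proof}
All constants depend only on $M$ and $s$. Let $k\ge4$ and $r\ge1$ be integers
with $kr\ge16$, to be chosen at the end, and let $B$ be a large integer constant.
Put
\[
 d=\frac1{kr},\quad \gamma=\frac{r^{2-s}}{2B},\quad b=Bkr^{s-1},\quad
 m=\Big\lfloor\frac{kr}{16}\Big\rfloor,\quad \eta=4^{-4m}.
\]

\emph{Step 1: Amplifying blocks.}
Fix a smooth function $\chi\colon\R\to[0,1]$ that is supported in
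$(-\frac18,\frac78)$ and equals $1$ on $[0,\frac34]$. Let $\psi\ge0$ be the
function with period $1/r$ given by
\[
 \psi(y)=\chi(ry)\,\frac{\gamma y^2}{1-\gamma y}
 \qquad\text{for }-\tfrac1{8r}\le y\le\tfrac7{8r}.
\]
On this interval, $\psi(y)=\gamma r^{-2}\phi(ry)$ with
$\phi(x)=\chi(x)x^2/(1-\gamma x/r)$. As $\gamma/r\le1/2$, the first $s$
derivatives of $\phi$ are bounded by a constant $C_s$ independent of $B$.
Therefore, $|\psi^{(i)}|\le C_s\gamma r^{i-2}\le C_s/(2B)$ for $1\le i\le s$. We
choose $B$ such that this is at most $\min\{M,1\}$. In particular,
$y\mapsto y+\psi(y)$ is non-decreasing.

For $0\le j\le6m$, let \emph{block $j$} consist of $b$ stages with wear
$\psi(x-jd)$. Since $\psi$ has period $kd$, the blocks use only $k$ wear
functions. For $0<y\le3d$, we have $y+\psi(y)=y/(1-\gamma y)$. In this range, each
stage thus decreases $1/y$ by $\gamma$, where $y=x-jd$. As $b\gamma=1/(2d)$, the
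block takes $y=(1+u)d$ to $2d(1+u)/(1-u)$, provided that $0\le u\le1/5$, which
keeps $y\le3d$ throughout. No truncation occurs since $(6m+3)d<1$. Hence, block
$j$ maps
\begin{equation}\label{eq:block}
 (j+1+u)\,d\ \longmapsto\ \Big(j+2+\frac{4u}{1-u}\Big)d
 \qquad\text{for }0\le u\le\tfrac15.
\end{equation}
We call $u$ and $4u/(1-u)$ the \emph{offsets} before and after the block.

\emph{Step 2: Choices.}
The vehicles start in the states $d$ and $(1+4^{-2m}\eta)d$. For
$i=1,\dots,2m$, the ladder contains a choice stage followed by block $i-1$. The
first $m$ choice stages have size $4^{-m-1}\eta d$, and the last $m$ have size
$\eta d/4$.

Suppose first that each block multiplied the offset by exactly $4$. Then the
$i$th choice of either half would contribute $0$ or $4^{m-i}\eta$ to the final
offset, and the initial state would contribute $0$ or $\eta$. The final offsets
in a solution would be $\ell\eta$ and $\ell'\eta$ for non-negative integers with
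\[
 \ell+\ell'=2S+1\le4^m,\qquad\text{where }S=\sum_{i=1}^m4^{m-i}.
\]
Now put $\bar u=2\cdot4^m\eta\le1/32$. As long as the true offsets are at most
$\bar u$, equation~\eqref{eq:block} shows that they exceed the idealized ones by a
factor between $1$ and
\[
 (1-\bar u)^{-2m}\le1+4m\bar u\le1+\tfrac12\,4^{-m}.
\]
The idealized offsets never exceed $\bar u/2$. By induction, the true offsets
therefore never exceed $\bar u$, and the true final offset lies in
$[\ell\eta,(\ell+\frac12)\eta]$.

\emph{Step 3: Separating the rotations.}
Append a stage with the constant wear $(1-(S+\frac12)\eta)d$. Afterwards, the
state is at most $(2m+2)d$ if $\ell\le S$, and at least $(2m+2+\eta/2)d$ if
$\ell>S$. Then append the $4m$ blocks $2m+1,\dots,6m$, and put
$x^*=(6m+2)d\le1/2$. We use monotonicity and apply~\eqref{eq:block} with $u=0$
and with $u=4^i\eta/2\le1/8$ for $0\le i<4m$. This shows that the resulting state
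is at most $x^*$ if $\ell\le S$, and at least $x^*+d/2$ if $\ell>S$.

Finally, let $\mu=\min\{M,1\}/2$ and append $\lceil4/(\mu d)\rceil$ stages with
wear $\mu(x-x^*)^2$. Their degradation function is non-decreasing and fixes
$x^*$, so rotations with $\ell\le S$ are cheap. If $y=x-x^*>0$, a stage without
truncation decreases $1/y$ by $\mu/(1+\mu y)\ge\mu/2$. For $\ell>S$, we start with
$1/y\le2/d$, so truncation must occur and the rotation is expensive.

\emph{Step 4: Counting.}
Let $\sigma_1<\dots<\sigma_{2^m}$ be the subset sums of $\{1,4,\dots,4^{m-1}\}$.
Let $U_i$ start in state $d$ and contribute $\sigma_i$ to $\ell$ in the first $m$
choices. Let $V_i$ contribute $S-\sigma_i$ in the last $m$ choices and complete
the rotation. Then $U_iV_j$ has $\ell=S+\sigma_i-\sigma_j$, and
Lemma~\ref{lem:fool} gives width at least $2^m/(8q)$.

The ladder uses at most $k+5$ wear functions, including $0$. Its paths have at
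most $6mb+2m+5+\lceil4kr/\mu\rceil\le Ck^2r^s$ arcs for a constant $C$. We choose
\[
 k=\min\big\{p-5,\lfloor\sqrt{q/C}\rfloor\big\},\qquad
 r=\big\lfloor(q/(Ck^2))^{1/s}\big\rfloor.
\]
For large $q$, we have $k\ge4$, $r\ge1$, and $k=\Omega(p)$. Consequently,
$kr=\Omega(p^{1-2/s}q^{1/s})$. The same then holds for $m$, and the factor $8q$ is
absorbed into $c$.
\end{proof}

\section{Obtaining Graphs of Polynomial Width}
\label{sec:poly}

The ladders rely on the integrality of the solutions and on a precise tuning of
the wear functions. We now show that polynomial width suffices if either one is
given up. Smooth wear is not assumed in this section.

\subsection{Approximating the LP Bound}
\label{sec:lp}

Consider an aligned instance with rational arc costs, and suppose that a
minimizer $\theta^-$ and a maximizer $\theta^+$ of $\Pf$ are given. For a finite
set $\D\ni\theta^-$, \emph{level rounding} maps $\theta$ to an element of $\D$
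whose failure probability is largest subject to being at most $\Pf(\theta)$. By
alignment and induction, the resulting SEEG is a relaxation. For $n=1$ and
strictly increasing $\Pf$, level rounding is ordinary rounding down. We count an
evaluation of $\Pf$ or $\Delta_a$, and an arithmetic operation, comparison, or
rounding of the resulting numbers, as one step.

For arc weights $g\colon A\to\R$, let $v(P)$ and $\tilde v(P)$ be the true and the
rounded cost of a path from a start node when each $c_a$ is replaced by $g_a$.

\begin{lemma}\label{lem:pricing}
Given $g$ and $\eta\in(0,1)$, one can compute a rotation $P^*$ and sets $\D_e$ of
size $O(q/\eta)$ such that level rounding to these sets, or to any finite
supersets, satisfies $v(P^*)\le\tilde v(P)+2q\eta$ for all rotations $P$. The
number of steps is polynomial in $|N|$, $|A|$, $q$, $n$, $1/\eta$, and
$\log(2+\LP)$.
\end{lemma}
\begin{proof}
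By bisection on the segment from $\theta^-$ to $\theta^+$, we find a set
$\D^0\ni\theta^-$ of $O(1/\eta)$ states for which level rounding lowers $\Pf$ by
at most $\eta$.

Next, we assign \emph{labels} to the nodes in topological order. A label at $e$
is a path $Q$ from a start node to $e$, and $\theta(Q)$ is its true final state.
A start node has the empty path as its only label, with state $\theta^-$. At any
other node, the candidates are the extensions of the labels of its predecessors
by one arc. Let $v_{\min}$ be the least value of a candidate. We discard the
candidates with $v(Q)>v_{\min}+q$ and sort the others into classes according to
$\lfloor(v(Q)-v_{\min})/\eta\rfloor$. From each class, we keep one candidate with
minimum $\Pf(\theta(Q))$. The set $\D_e$ consists of $\D^0$ and the states of the
labels at $e$. The rotation $P^*$ is a label of least value among those at the
end nodes.

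Fix a rotation $P$, and let $\tilde\theta_j$ and $\tilde v_j$ be its rounded
state and cost after $j$ arcs, with $\tilde\theta_0=\theta^-$. We show by
induction that the node reached after $j$ arcs has a label $Q$ satisfying one of
\begin{enumerate}
\item[(A)] $v(Q)\le\tilde v_j+2j\eta$ and $\Pf(\theta(Q))\le\Pf(\tilde\theta_j)$,
\item[(B)] $v(Q)\le\tilde v_j+2j\eta-(q-j)$.
\end{enumerate}
At the end of $P$, either statement proves the lemma.

For $j=0$, (A) holds. Now extend $Q$ by the next arc $a$ of $P$ to a candidate
$Q'$. In case (A), alignment and the choice of $\D^0$ give
\begin{equation}\label{eq:aligned}
 \Pf(\theta(Q'))\le\Pf(\Delta_a(\tilde\theta_j))\le\Pf(\tilde\theta_{j+1})+\eta.
\end{equation}
In case (B), the bounds $0\le\Pf\le1$ give
$v(Q')\le\tilde v_{j+1}+2j\eta-(q-j-1)$. In both cases,
$v(Q')\le\tilde v_{j+1}+(2j+1)\eta$.

If $v(Q')>v_{\min}+q$, the label of the first class has value less than
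$v(Q')-q+\eta$ and satisfies (B). Otherwise, let $Q''$ be the label of the class
of $Q'$, so that $v(Q'')\le v(Q')+\eta$. In case (B), this label satisfies (B)
again. In case (A), inequality~\eqref{eq:aligned} yields
$\Pf(\theta(Q''))\le\Pf(\Delta_a(\tilde\theta_j))$. Since $\theta(Q'')$ belongs to
the discretization, level rounding ensures
$\Pf(\theta(Q''))\le\Pf(\tilde\theta_{j+1})$. Thus, $Q''$ satisfies (A).
\end{proof}

\begin{theorem}\label{thm:lp}
For every aligned instance and every rational $\varepsilon\in(0,1)$, there is an
SEEG $G$ of width $O(Kq^2/\varepsilon)$ with
$\zlp-\varepsilon\le\zlp(G)\le\zlp$. It can be computed in a number of steps that
is polynomial in the size of the instance, $q$, $1/\varepsilon$, and
$\log(2+\LP)$.
\end{theorem}
\begin{proof}
Write the constraints on the weights $\lambda_P\ge0$ of the rotations as
$\sum_P\lambda_PB_P\ge b$, splitting each equation into two inequalities. The
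columns have the form $B_P=\sum_{a\in P}B_a$ with integral vectors $B_a$, and
every feasible $\lambda$ satisfies $\sum_P\lambda_P\le K$. Put
$\eta=\varepsilon/(4Kq)$, and let $\bar c(P)$ be $c(P)$ rounded up to a multiple of
$\eta$. For a multiple $\zeta$ of $\eta$, consider the polyhedron
\[
 Y_\zeta=\{y\ge0\mid b^\top y\ge\zeta,\ y^\top B_P\le\bar c(P)
 \text{ for all rotations }P\}.
\]
By LP duality, $Y_\zeta\ne\emptyset$ if $\zeta\le\zlp$.

We test a point $y$ as follows. First, we check $y\ge0$ and $b^\top y\ge\zeta$.
Then, we apply Lemma~\ref{lem:pricing} with $g_a=c_a-y^\top B_a$ and check the
inequality of $P^*$. If a check fails, we have found a violated inequality of
$Y_\zeta$. Otherwise, we \emph{accept} $\zeta$. In this case, $v(P^*)\ge-\eta$, so
the SEEG $G$ of the lemma satisfies $\tilde c(P)\ge y^\top B_P-(2q+1)\eta$ for all
$P$. Summing with feasible weights $\lambda$ gives
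\begin{equation}\label{eq:accept}
 \zlp(G)\ge\zeta-(2q+1)K\eta.
\end{equation}

Given a separation oracle for a rational polyhedron whose inequalities have
polynomial encoding length, the ellipsoid method finds a point of the polyhedron
or proves it empty in polynomially many steps and oracle calls
\cite[Section~6.4]{GLS}. We run it on $Y_\zeta$ with our test as the oracle and
stop at the first acceptance. Until then, all answers are valid. If the method
returns a point of $Y_\zeta$, this point passes the test. Hence, we either accept
$\zeta$ or learn that $Y_\zeta=\emptyset$.

In particular, every $\zeta\le\zlp$ is accepted. Since
$0\le\zlp\le K(q+\sum_ac_a)$, binary search finds an accepted $\zeta>\zlp-\eta$.
By~\eqref{eq:accept}, the corresponding graph has
$\zlp(G)\ge\zlp-4Kq\eta=\zlp-\varepsilon$.
\end{proof}

If the same discretization is to be used at all events, as in~\cite{PB}, we can
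take the union of the sets $\D_e$. It has $O(|N|Kq^2/\varepsilon)$ elements and
gives the same guarantee, since Lemma~\ref{lem:pricing} allows supersets.

\subsection{Perturbing the Degradation}
\label{sec:shift}

Consider a monotone instance. For $u\in\R$, replace each $\Delta_a$ other than
the identity by $\Delta_a+u\one$, truncated componentwise to $[0,1]$. Let $z(u)$
and $z_h(u)$ be the optimum and the uniform grid bound of this perturbed
instance.

\begin{theorem}\label{thm:shift}
Let $\lambda>0$. For all $u\in\R$ outside a set of Lebesgue measure at most
$2T/\lambda$, it holds that $0\le z(u)-z_h(u)\le\lambda h$ for all grid sizes $h$
simultaneously.
\end{theorem}
\begin{proof}
Rounding lowers each component by at most $h$, keeps the values $0$ and $1$, and
has no effect on arcs with the identity. By monotonicity and induction along a
rotation, the rounded states for $u$ are therefore at least the true states for
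$u-h$. Hence,
\[
 z(u-h)\le z_h(u)\le z(u).
\]
The function $z(\cdot)$ is non-decreasing, and its total increase is at most $T$.
Let $\nu$ be its Stieltjes measure. If $z(u)-z_h(u)>\lambda h$, then
$\nu([u-h,u])>\lambda h$, so $u$ lies in an open interval $J$ with
$\nu(J)>\lambda|J|$. Every compact subset of the union of all such intervals is
covered by finitely many of them, no three of which have a common point. Thus,
the union has measure at most $2\nu(\R)/\lambda\le2T/\lambda$.
\end{proof}

If $u$ is uniformly distributed on $[0,\sigma]$, then
$O(T/(\varepsilon\sigma\rho))$ grid points per coordinate give accuracy
$\varepsilon$ for the perturbed instance with probability at least $1-\rho$. No
Lipschitz constant enters this bound.

\section{Conclusion}
\label{sec:conclusion}

We have determined how the number of health states needed for RSRP-PdM grows
with the length of the rotations. For Lipschitz degradation, it is exponential.
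For smooth irreversible wear with one parameter, it is $e^{\sqrt{2Mq}}$ up to
polynomial factors, and it falls further when the timetable has few different
wear functions. Uniform grids attain these rates. In contrast, the LP bound of an
aligned instance can always be approximated with polynomially many well-chosen
states.

Our results concern the worst case, and we have not tested the discretizations of
Section~\ref{sec:lp} on real timetables. A natural next step is to use
Lemma~\ref{lem:pricing} inside column generation in place of the ellipsoid
method. For several health parameters, we have not determined the constant in the
exponent, and we do not know whether Theorem~\ref{thm:typesup} extends.

\begin{thebibliography}{99}

\bibitem{BCHH} D.~Bergman, A.~A.~Cire, W.-J.~van Hoeve, and J.~Hooker.
\emph{Decision Diagrams for Optimization}. Springer, 2016.

\bibitem{BHMS} N.~Boland, M.~Hewitt, L.~Marshall, and M.~Savelsbergh.
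The continuous-time service network design problem.
\emph{Operations Research} 65, 2017.

\bibitem{Bor} A.~Borichev.
Distortion growth for iterations of diffeomorphisms of the interval.
\emph{Geometric and Functional Analysis} 14, 2004. arXiv:math/0304440.

\bibitem{GG} M.~Ghisi and M.~Gobbino.
Higher order Glaeser inequalities and optimal regularity of roots of real
functions. \emph{Annali della Scuola Normale Superiore di Pisa} (5) 12, 2013.

\bibitem{Gla} G.~Glaeser.
Racine carr\'ee d'une fonction diff\'erentiable.
\emph{Annales de l'Institut Fourier} 13, 1963.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{Has} R.~Hassin.
Approximation schemes for the restricted shortest path problem.
\emph{Mathematics of Operations Research} 17, 1992.

\bibitem{HBW} A.~Helber, O.~Bachtler, and T.~W\"ullner.
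Optimal refinement in dynamic discretisation discovery for continuous-time
service network design. arXiv:2609.39269, 2026.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences} 63, 2001.

\bibitem{KK} N.~Karmarkar and R.~M.~Karp.
An efficient approximation scheme for the one-dimensional bin-packing problem.
In \emph{Proceedings of FOCS}, 1982.

\bibitem{KN} E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{LS} R.~van Lieshout and T.~van der Schaft.
Dynamic discretization discovery for the multi-depot vehicle scheduling problem
with trip shifting. arXiv:2304.05665, 2023.

\bibitem{PS} L.~Polterovich and M.~Sodin.
A growth gap for diffeomorphisms of the interval.
\emph{Journal d'Analyse Math\'ematique} 92, 2004. arXiv:math/0203066.

\bibitem{PB} F.~Prause and R.~Bornd\"orfer.
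An iterative refinement approach for the rolling stock rotation problem with
predictive maintenance. arXiv:2404.08367, 2024.

\bibitem{PBGT} F.~Prause, R.~Bornd\"orfer, B.~Grimm, and A.~Tesch.
Approximating the RSRP with predictive maintenance. ZIB Report 23-04, 2023.

\bibitem{Woe} G.~J.~Woeginger.
When does a dynamic programming formulation guarantee the existence of a fully
polynomial time approximation scheme (FPTAS)?
\emph{INFORMS Journal on Computing} 12, 2000.

\bibitem{You} N.~E.~Young.
On-line file caching. \emph{Algorithmica} 33, 2002.

\end{thebibliography}

\end{document}
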